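# Support Vector Machines and the Choice of a Histogram Distance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In [Chapelle, 1998], color histograms are classified by Support Vector Machines (SVM) with kernels $e^{-D/\sigma^2}$, where $D$ is the $\chi^2$ distance, the "rotalink" (squared Hellinger) distance or the $L_1$ distance. The error rates are 14.7%, 14.7% and 14.9%. The report relates this agreement to the fact that all three distances scale linearly with the bin values, and asks for a theory of such "linear" distances.

The aim of this paper is to decide whether linear distances really are interchangeable. Suppose one of these kernels separates a problem with margin $\gamma$. What margin is another one sure to keep, whatever the number of bins and the number of examples?

The answer is different for each of the three distances.

- The $L_1$ kernel loses almost nothing. It keeps a margin $\gamma^{1+o(1)}$ against every convex linear distance, and we find the exact worst-case size of the $o(1)$.
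- The $\chi^2$ kernel can lose exponentially. Against $L_1$, its worst-case margin is $e^{-\Theta(1/\gamma^2)}$.
- The rotalink kernel can lose everything, even against $\chi^2$, although these two distances never differ by more than a factor 2.

The last two losses do not come from the SVM. On the problems we construct, every classifier using these distances needs exponentially many, or arbitrarily many, examples. We also give a necessary and sufficient condition for one linear distance to be able to replace another.

Section 2 recalls what is known about linear distances and makes the question precise. Section 3 states the results. Section 4 gives the two lemmas on which they rest, and the appendices complete the proofs.

## 2 Linear distances on histograms

### 2.1 Spectrum of a linear distance

A histogram with $d$ bins is a point of $\Delta_d=\{\mathbf x\in[0,1]^d:\sum_j x_j=1\}$. We write $\hat\nu(s)=\int e^{\mathrm is\cdot t}d\nu(t)$ for the Fourier transform of a measure or of an integrable function.

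**Definition 1** *Let $\rho$ be a symmetric probability measure on $\mathbb R$. The linear distance with spectrum $\rho$ is*

$$D_\rho(\mathbf x,\mathbf x')=\sum_j\delta(x_j,x'_j),\qquad \delta(u,v)=\int\left|u^{1/2+\mathrm is}-v^{1/2+\mathrm is}\right|^2d\rho(s).$$

*It is called convex if $\delta$ is convex.*

Up to a constant factor, this covers every continuous $\delta$ which is homogeneous of degree one and is the square of a Hilbert distance [Fuglede, 2005, Hein and Bousquet, 2005]. The convex linear distances are those which are $f$-divergences: they cannot increase when two bins are merged.

Figure 1 gives the spectra of our three distances [Vedaldi and Zisserman, 2012]. All three are convex. So is the Jensen-Shannon divergence, whose spectrum has a density proportional to $1/((1+4s^2)\cosh\pi s)$.

| | $\delta(u,v)$ | $\hat\rho(t)$ | $\rho$ |
|---|---|---|---|
| rotalink | $(\sqrt u-\sqrt v)^2$ | $1$ | unit mass at $0$ |
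| $\chi^2$ | $(u-v)^2/(u+v)$ | $1/\cosh(t/2)$ | $ds/\cosh\pi s$ |
| $L_1$ | $\lvert u-v\rvert$ | $e^{-\lvert t\rvert/2}$ | $2\,ds/(\pi(1+4s^2))$ |

Figure 1: *Three linear distances and their spectra*

Expanding the square gives $D_\rho=2-2k_\rho$, where

$$k_\rho(\mathbf x,\mathbf x')=\sum_j\sqrt{x_jx'_j}\;\hat\rho\big(\log(x_j/x'_j)\big).$$

Here and below, a term containing the square root of an empty bin is zero. With the width parameter $\tau=2/\sigma^2$, the kernel is

$$K=e^{-D_\rho/\sigma^2}=\sum_{n\ge0}p_nk_\rho^n,\qquad p_n=e^{-\tau}\frac{\tau^n}{n!}.\tag1$$

### 2.2 Margin and generalization ability

Let $\Phi$ be a feature map of $K$. Let $\|f\|_K$ be the smallest norm of a vector $\mathbf w$ such that $f=\mathbf w\cdot\Phi$. The margin of a set $S\subset\Delta_d\times\{-1,1\}$ containing both labels is

$$\gamma_K(S)=\sup_{\|f\|_K\le1,\ b\in\mathbb R}\ \inf_{(\mathbf x,y)\in S}y\,(f(\mathbf x)+b).$$

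This is half the distance between the convex hulls of the two classes in the feature space. A distribution has margin at least $\gamma$ if it is carried by a set of margin at least $\gamma$. Since $K(\mathbf x,\mathbf x)=1$, a SVM then needs $O(1/\gamma^2)$ examples to bring its expected error below any fixed level [Chapelle, 1998, Vapnik and Chapelle, 2000].

Let $(\mathbf x,y)$ and $(\mathbf x',y')$ be drawn independently from a distribution on $S$ with equally likely labels. Averaging $y(f(\mathbf x)+b)$ gives

$$\gamma_K(S)^2\le\|E\,y\Phi(\mathbf x)\|^2=E\,yy'K(\mathbf x,\mathbf x').\tag2$$

From now on we compare two kernels of the form (1): a reference kernel $K_0$, with parameters $\rho_0,\tau_0,p^0_n$, and a kernel $K$, with parameters $\rho,\tau,p_n$. The two widths are arbitrary but fixed.

**Definition 2** *The margin guaranteed by $K$ against $K_0$ is*

$$\Gamma(\gamma)=\inf\{\gamma_K(S):\ d\ge1,\ S\subset\Delta_d\times\{-1,1\},\ \gamma_{K_0}(S)\ge\gamma\}.$$

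The function $\Gamma$ is nondecreasing, and it is always $O(\gamma)$ as $\gamma\to0$. Indeed, $2N$ vertices of the simplex, $N$ in each class, have margin $\sqrt{(1-e^{-\tau})/(2N)}$ for every spectrum.

A small margin does not prove that learning fails. We therefore use a second notion.

**Definition 3** *Draw $N$ training examples and one test example independently from a distribution $P$. We say that $P$ is $N$-hidden from $D$ if every rule which receives only the training labels and the matrix of $D$-distances between the $N+1$ histograms misclassifies the test example with probability at least $0.49$. The rule may be randomized and may depend on $P$.*

Such rules include nearest neighbors, and SVM with any width and any penalty term, even when these are chosen by cross-validation.

### 2.3 Known comparisons

The distances themselves satisfy the classical inequalities

$$D_{\rm rot}\le D_{\chi^2}\le2D_{\rm rot},\qquad D_{\chi^2}\le D_{L_1}\le\sqrt{2D_{\chi^2}}.$$

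Their kernels have been compared experimentally [Chapelle et al., 1999, Hein and Bousquet, 2005]. The spectra have been used to approximate a given distance by finitely many features [Vedaldi and Zisserman, 2012, Abdullah et al., 2015].

Two general approaches exist for comparing kernels. In the first one, one function space is shown to be contained in the other [Aronszajn, 1950]. For translation invariant kernels, this happens exactly when $d\rho_0/d\rho$ exists and is bounded [Zhang and Zhao, 2011]. Of the six ordered pairs in figure 1, only $K_0=\chi^2$, $K=L_1$ satisfies this condition.

In the second one, a kernel is shown to approximate all continuous functions [Steinwart, 2001], often through a condition on the support of its spectrum [Micchelli et al., 2006, Sriperumbudur et al., 2010]. This gives no bound independent of $d$. The rotalink kernel, which is Gaussian in the variables $\sqrt{x_j}$, has this approximation property on every $\Delta_d$.

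Worst-case conversions of margins were studied in [Srebro, 2007] for a different problem, in which a single kernel is used in two ways. We know of no earlier estimate of $\Gamma$ for linear distances beyond what inclusion gives.

## 3 Influence of the distance

### 3.1 The $L_1$ distance

For small $\gamma$, set

$$\ell=\log\frac1\gamma,\qquad\eta(\gamma)=\frac{\log\log\ell}{\log\ell}.$$

Note that $\eta(\gamma)\to0$ as $\gamma\to0$.

**Theorem 1** *Let $K$ be the $L_1$ kernel and $K_0$ the kernel of any convex linear distance. Then, as $\gamma\to0$,*

$$\Gamma(\gamma)\ge\gamma^{1+(1+o(1))\eta(\gamma)},$$

*where the $o(1)$ depends only on $\gamma$ and on the two widths. This bound is sharp: if $K_0$ is the rotalink kernel and $K$ is the $L_1$ or the $\chi^2$ kernel, then*

$$\Gamma(\gamma)=\gamma^{1+(1+o(1))\eta(\gamma)}.$$

Proof: See appendix A.

Thus a single kernel learns, from $\gamma^{-2-o(1)}$ examples, every problem on which some convex linear distance has margin $\gamma$.

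### 3.2 The $\chi^2$ distance

Call a linear distance *analytic* if $\int e^{c|s|}d\rho(s)<\infty$ for some $c>0$. The $\chi^2$, rotalink and Jensen-Shannon distances are analytic.

**Theorem 2** *Let $K_0$ be the $L_1$ kernel and $K$ the kernel of an analytic linear distance $D_\rho$. There is $c>0$ such that, for all small $\gamma$,*

$$\Gamma(\gamma)\le e^{-c/\gamma^2},$$

*and some distribution of $K_0$-margin at least $\gamma$ is $N$-hidden from $D_\rho$ with $N\ge e^{c/\gamma^2}$. Conversely, if $K$ is the $\chi^2$ kernel, there is $C$ such that, for all small $\gamma$,*

$$\Gamma(\gamma)\ge e^{-C/\gamma^2}.$$

Proof: See appendix B.

Problems of $L_1$-margin $\gamma$ are learned by the $L_1$ SVM from $O(1/\gamma^2)$ examples. By theorem 2, learning them from $\chi^2$ distances takes $e^{\Theta(1/\gamma^2)}$ examples in the worst case. The $\chi^2$ SVM reaches this order, and no other classifier or analytic distance improves on it.

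### 3.3 The rotalink distance and the general case

**Example:** In the first class, a random quarter of the $d$ bins is empty and the other bins are equal. In the second class, a random quarter of the bins is nine times as high as the others. In both classes the average of $\sqrt{dx_j}$ is $\sqrt3/2$. As $d\to\infty$, the rotalink distance between two independent histograms therefore tends to $1/2$, whatever their classes. The $L_1$ distance tends to $1/2$ inside the first class, to $1$ inside the second, and to $9/8$ between them.

The next theorem says exactly when a distance can miss a difference of this kind.

**Theorem 3** *Let $Z_0$ and $Z$ be the supports of $\rho_0$ and $\rho$. Then $\Gamma(\gamma)>0$ for every $\gamma>0$ if and only if*

$$Z_0\subset Z\qquad\text{or}\qquad\sum_{s\in Z}e^{-\pi|s|}=\infty.\tag3$$

*If (3) fails, there is $\gamma_0>0$ such that $\Gamma(\gamma_0)=0$ and such that, for every $N$, some distribution of $K_0$-margin at least $\gamma_0$ is $N$-hidden from $D_\rho$.*

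Proof: See appendix C.

There are thus only two cases. Either the SVM with kernel $K$ learns all problems of a given $K_0$-margin with a number of examples independent of $d$, or, for some margin, no classifier based on $D_\rho$ does.

The sum in (3) is infinite whenever $Z$ has an accumulation point, so $\chi^2$ and $L_1$ can replace every linear distance. For rotalink, $Z=\{0\}$, so it can replace no other one. The sum is also finite for equally spaced frequencies, such as those used to approximate $\chi^2$ in [Vedaldi and Zisserman, 2012], even if infinitely many of them are kept.

Figure 2 collects the results for the three distances.

| | $K$ = rotalink | $K=\chi^2$ | $K=L_1$ |
|---|---|---|---|
| $K_0$ = rotalink | | $\gamma^{1+(1+o(1))\eta(\gamma)}$ | $\gamma^{1+(1+o(1))\eta(\gamma)}$ |
| $K_0=\chi^2$ | $0$ | | $\gamma^{1+o(1)}$ |
| $K_0=L_1$ | $0$ | $e^{-\Theta(1/\gamma^2)}$ | |

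Figure 2: *The guaranteed margin $\Gamma(\gamma)$ for small $\gamma$. For $K_0=\chi^2$ and $K=L_1$, it is of order exactly $\gamma$ when $\tau\ge\pi\tau_0/2$ (see section 4.1)*

## 4 From one kernel to another

### 4.1 Transfer of a decision function

Let $H^n_\rho$ be the space of functions on $\mathbb R^n$ of the form

$$h(t)=\int g(s)e^{\mathrm is\cdot t}d\rho^{\otimes n}(s),\qquad\|h\|_{H_\rho}=\|g\|_{L^2(\rho^{\otimes n})},$$

with $H^0_\rho=\mathbb C$. Translations preserve this norm, and $|h(t)|\le\|h\|_{H_\rho}$. Multiplying $g$ by the ratio of the densities shows that, for probability measures $\rho_1$ and $\rho$,

$$\rho_1\le C\rho\quad\Longrightarrow\quad\|h\|_{H_\rho}\le C^{n/2}\|h\|_{H_{\rho_1}}.\tag4$$

By (1), the functions $\sqrt{p_n}\prod_{l=1}^nx_{j_l}^{1/2+\mathrm is_l}$, indexed by $n$, $\mathbf j\in\{1,\dots,d\}^n$ and $s\in\mathbb R^n$, form a feature map of $K$. Hence $\|f\|_K\le M$ if and only if

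$$f(\mathbf x)=\mathrm{Re}\sum_{n\ge0}\sqrt{p_n}\sum_{\mathbf j}\sqrt{x_{j_1}\cdots x_{j_n}}\;h_{\mathbf j}(\log x_{j_1},\dots,\log x_{j_n})\tag5$$

for some $h_{\mathbf j}\in H^n_\rho$ with $\sum_n\sum_{\mathbf j}\|h_{\mathbf j}\|^2_{H_\rho}\le M^2$.

There are $d^n$ terms of degree $n$, and we want to approximate all of them without paying for their number. The idea is to approximate each term accurately only near one scale, which is read from the coefficients of $f$.

Let $\Omega(t)=\prod_{l=1}^n\cosh(t_l/2)$. Call $(A,\epsilon)$ *admissible in degree $n$* if, for every $h$ in the unit ball of $H^n_{\rho_0}$, there is $\tilde h\in H^n_\rho$ such that

$$\|\tilde h\|_{H_\rho}\le A,\qquad|h-\tilde h|\le\epsilon\,\Omega\ \text{ on }\mathbb R^n.$$

Let $n_0$ be the smallest nonnegative integer such that $\sum_{n>n_0}p^0_n\le\gamma^2/8$. By Stirling's formula,

$$n_0\sim2\ell/\log\ell\qquad(\gamma\to0).\tag6$$

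**Lemma 1** *Suppose that $(A_n,\epsilon_n)$ is admissible in degree $n$ for each $n\le n_0$, and that $\sum_{n\le n_0}p^0_n\epsilon_n^2\le\gamma^2/8$. Then*

$$\Gamma(\gamma)\ge\frac\gamma{2M},\qquad M=e^{(\tau-\tau_0)/2}\max_{n\le n_0}A_n\left(\frac{\tau_0}\tau\right)^{n/2}.$$

Proof: For $n>n_0$ take $(A_n,\epsilon_n)=(0,1)$, which is admissible because $\Omega\ge1$. Then $\sum_np^0_n\epsilon_n^2\le\gamma^2/4$ and $M=\max_nA_n\sqrt{p^0_n/p_n}$.

Let $\|f\|_{K_0}\le1$, and write $f$ in the form (5) for $K_0$. Fix $n$ and let $\alpha_n^2=\sum_{\mathbf j}\|h_{\mathbf j}\|^2_{H_{\rho_0}}$, which we may suppose positive. The numbers $\|h_{\mathbf j}\|^2_{H_{\rho_0}}/\alpha_n^2$ form a probability distribution on $\{1,\dots,d\}^n$. Factor it into conditional probabilities:

$$\|h_{\mathbf j}\|^2_{H_{\rho_0}}=\alpha_n^2\prod_{l=1}^nr_l,\qquad r_l=r(j_l\mid j_1,\dots,j_{l-1}).$$

When the conditioning event has probability zero, the conditional distribution is chosen arbitrarily.

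If $h_{\mathbf j}=0$, let $\tilde h_{\mathbf j}=0$. Otherwise all the $r_l$ are positive, and we apply admissibility to $h_{\mathbf j}$ translated by $(\log r_1,\dots,\log r_n)$. This gives $\tilde h_{\mathbf j}$ with $\|\tilde h_{\mathbf j}\|_{H_\rho}\le A_n\|h_{\mathbf j}\|_{H_{\rho_0}}$ and

$$|h_{\mathbf j}(t)-\tilde h_{\mathbf j}(t)|\le\epsilon_n\alpha_n\prod_l\sqrt{r_l}\cosh\frac{t_l-\log r_l}2.$$

Let $\tilde f$ be obtained by replacing each $h_{\mathbf j}$ by $\tilde h_{\mathbf j}$. By (5), $\|\tilde f\|_K\le M$. Since $\sqrt{xr}\cosh(\frac12\log\frac xr)=\frac{x+r}2$, the error in degree $n$ at any histogram $\mathbf x$ is at most

$$\sqrt{p^0_n}\,\epsilon_n\alpha_n\sum_{\mathbf j}\prod_{l=1}^n\frac{x_{j_l}+r(j_l\mid j_1,\dots,j_{l-1})}2.$$

Summing over $j_n$, then over $j_{n-1}$, and so on, we see that the last sum equals $1$. As $\sum_n\alpha_n^2\le1$, the Cauchy-Schwarz inequality gives $|f-\tilde f|\le\gamma/2$ on $\Delta_d$. Therefore $\gamma_K(S)\ge(\gamma_{K_0}(S)-\gamma/2)/M$ for every $S$. ∎

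For instance, $\cosh\pi s\ge1+4s^2$, so the spectrum of $\chi^2$ is at most $\pi/2$ times that of $L_1$. By (4), the pair $((\pi/2)^{n/2},0)$ is admissible for $K_0=\chi^2$ and $K=L_1$. Then $M$ is bounded as soon as $\tau\ge\pi\tau_0/2$, which proves the statement under figure 2.

### 4.2 Construction of difficult problems

Our examples have many independent bins, so that distances concentrate by the law of large numbers. This effect is well known for high dimensional data [Hall et al., 2005], and it is known that what remains visible depends on the distance used in each coordinate [Sarkar and Ghosh, 2018].

We write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and the inner product of $L^2(\rho)$. Call *profile* a real function $\nu$ such that

$$\int\cosh(t/2)\,|\nu(t)|\,dt\le1/8.$$

To a nonnegative profile we associate a random variable $U\ge0$ such that $\Pr(\log U\in dt)=e^{-t/2}\nu(t)dt$ on $\mathbb R$, and $U=0$ with the remaining probability. For every bounded $h$,

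$$EU\le1/4,\qquad E\sqrt U\,h(\log U)=\int h\nu.\tag7$$

A *$\nu$-block* is a vector $(U_1/m,\dots,U_m/m)$, where the $U_j$ are independent copies of $U$. For a $\nu$-block $\mathbf B$ and an independent $\nu'$-block $\mathbf B'$, the law of large numbers gives

$$k_\rho(\mathbf B,\mathbf B')\longrightarrow\iint\hat\rho(t-t')\nu(t)\nu'(t')\,dt\,dt'=\langle\hat\nu,\widehat{\nu'}\rangle_\rho\tag8$$

in probability as $m\to\infty$. This remains true if each block is conditioned on an event whose probability tends to $1$.

**Lemma 2** *There is $c_\rho>0$ with the following property. Let $\nu$ be a profile such that $\gamma=\frac14\sqrt{p^0_1}\,\|\hat\nu\|_{\rho_0}$ is positive. Then*

$$\Gamma(\gamma)\le\sqrt{\tau\|\hat\nu\|_\rho}.$$

*Moreover, if $N^4\|\hat\nu\|_\rho\le c_\rho$, some distribution of $K_0$-margin at least $\gamma$ is $N$-hidden from $D_\rho$.*

Proof: Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $\nu$. Set

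$$h(t)=\|\hat\nu\|_{\rho_0}^{-1}\int\overline{\hat\nu(s)}\,e^{\mathrm ist}d\rho_0(s).$$

This function is real, has norm $1$ in $H^1_{\rho_0}$, and satisfies $\int h\nu=\|\hat\nu\|_{\rho_0}$. Let $q(u)=\sqrt u\,\hat\rho(\log u)$, and choose $\kappa\in(0,1]$ such that $q\ge1/2$ on $[1/(1+\kappa),1+\kappa]$.

*The distribution.* Given integers $m$ and $Q$, we use $m$ signal bins, together with one bin for each subset of $\{1,\dots,Q\}$ having one or two elements. Draw the label $y=\pm1$ uniformly and fill the bins as follows.

- The signal bins receive a $\nu_y$-block, conditioned on
$$\frac1m\sum_jU_j\le\frac12,\qquad\Big|\frac1m\sum_j\sqrt{U_j}\,h(\log U_j)-\int h\nu_y\Big|\le\frac14\|\hat\nu\|_{\rho_0}.\tag9$$
By (7), the probability of (9) tends to $1$ as $m\to\infty$.
- A tag $v$ is drawn uniformly in $\{1,\dots,Q\}$. For each $w\ne v$, the bin $\{v,w\}$ receives $\xi_w/(4Q)$, where the $\xi_w$ are independent and uniform on $[1,1+\kappa]$. This uses a mass at most $1/2$.
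- The remaining mass goes to the bin $\{v\}$.

*The margin for $K_0$.* Let $f(\mathbf x)=m^{-1/2}\sum_j\sqrt{x_j}\,h(\log(mx_j))$, the sum being over the signal bins. By (5), $\|f\|_{K_0}\le1/\sqrt{p^0_1}$. By (9), the values of $f$ on the two classes are separated by at least $\frac12\|\hat\nu\|_{\rho_0}$. Hence the $K_0$-margin is at least $\gamma$.

*The margin for $K$.* Let $e_{yy'}=\langle\hat\nu_y,\hat\nu_{y'}\rangle_\rho$. Since $|\hat\nu_\pm|\le1/8$, changing one of the two labels changes $e_{yy'}$ by at most $\|\hat\nu\|_\rho/8$. By (8), as $m,Q\to\infty$, the value of $k_\rho$ on two independent examples with labels $y,y'$ tends to $e_{yy'}$ in probability. Since $K$ is a bounded and $\tau$-Lipschitz function of $k_\rho$, the right hand side of (2) has a limit which is at most $\tau\|\hat\nu\|_\rho$. This proves the first claim.

*The effect of the tags.* Let $\xi,\xi'$ be independent and uniform on $[1,1+\kappa]$, and let $\zeta=\xi'q(u)$ with $u=\xi/\xi'$. For fixed $u$, the joint density of $(u,\xi')$ equals $\xi'/\kappa^2$ on an interval and vanishes elsewhere. Its variation in $\xi'$ is thus at most $4/\kappa^2$. Adding a number $e$ to $\zeta$ amounts to shifting $\xi'$ by $e/q(u)$, and $u$ ranges over an interval of length less than $2$. It follows that

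$$\text{the total variation distance between the laws of }\zeta\text{ and }\zeta+e\text{ is at most }8|e|/\kappa^2.\tag{10}$$

Take $Q=200N^2$ and fix the labels of $N+1$ examples. They form at most $N^2$ pairs, so their tags are distinct with probability at least $1-1/200$. Given distinct tags, two examples share exactly one nonempty bin outside the signal, and different pairs use different variables $\xi$. Thus

$$k_\rho(\mathbf x_a,\mathbf x_{a'})=E_{aa'}+\frac{\zeta_{aa'}}{4Q}\qquad(a<a'),$$

where $E_{aa'}$ comes from the signal bins, and the $\zeta_{aa'}$ are independent copies of $\zeta$, independent of the signal. By (8), each $E_{aa'}$ converges in probability to a number within $\|\hat\nu\|_\rho$ of $e_{++}$.

Compare this array with the reference array $(e_{++}+\zeta_{aa'}/(4Q))_{a<a'}$. By (10), the total variation distance between their laws is at most

$$\frac1{200}+N^2\cdot4Q\cdot\frac8{\kappa^2}\,\|\hat\nu\|_\rho+o(1)\qquad(m\to\infty).$$

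With $c_\rho=10^{-7}\kappa^2$ and $m$ large, this is below $0.01$ for every choice of the labels. The reference array does not depend on the labels, so any rule applied to it errs with probability $1/2$. Since $D_\rho=2-2k_\rho$, any rule applied to the true distances errs with probability at least $0.49$. ∎

## 5 Conclusion

Linearity alone does not make histogram distances equivalent. Whether one can replace another depends only on the supports of their spectra, and the price of the replacement ranges from almost nothing to an exponential. Among the convex linear distances, $L_1$ is optimal up to a factor $\gamma^{o(1)}$ in the margin, whereas every analytic distance is at least exponentially worse on some problem.

These are worst-case results, for normalized histograms and fixed widths, and the difficult problems use a large number of bins. They are compatible with the agreement observed on the Corel images, but they show that this agreement depends on the data.

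## References

[Abdullah et al., 2015] Abdullah, A., Kumar, R., McGregor, A., Vassilvitskii, S., and Venkatasubramanian, S. (2015). Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225.

[Aronszajn, 1950] Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404.

[Chapelle, 1998] Chapelle, O. (1998). Support Vector Machines et classification d'images. Internship report, École Normale Supérieure de Lyon and AT&T.

[Chapelle et al., 1999] Chapelle, O., Haffner, P., and Vapnik, V. (1999). Support vector machines for histogram-based image classification. *IEEE Transactions on Neural Networks*, 10:1055–1064.

[Fuglede, 2005] Fuglede, B. (2005). Spirals in Hilbert space: with an application in information theory. *Expositiones Mathematicae*, 23:23–45.

[Hall et al., 2005] Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67:427–444.

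[Hein and Bousquet, 2005] Hein, M. and Bousquet, O. (2005). Hilbertian metrics and positive definite kernels on probability measures. In *AISTATS 2005*.

[Micchelli et al., 2006] Micchelli, C., Xu, Y., and Zhang, H. (2006). Universal kernels. *Journal of Machine Learning Research*, 7:2651–2667.

[Rudin, 1987] Rudin, W. (1987). *Real and Complex Analysis*, third edition. McGraw-Hill, New York.

[Sarkar and Ghosh, 2018] Sarkar, S. and Ghosh, A. K. (2018). On some high-dimensional two-sample tests based on averages of inter-point distances. *Stat*, 7:e187.

[Srebro, 2007] Srebro, N. (2007). How good is a kernel when used as a similarity measure? In *COLT 2007*.

[Sriperumbudur et al., 2010] Sriperumbudur, B., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G. (2010). Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11:1517–1561.

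[Steinwart, 2001] Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research*, 2:67–93.

[Vapnik and Chapelle, 2000] Vapnik, V. and Chapelle, O. (2000). Bounds on error expectation for support vector machines. *Neural Computation*, 12:2013–2036.

[Vedaldi and Zisserman, 2012] Vedaldi, A. and Zisserman, A. (2012). Efficient additive kernels via explicit feature maps. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34:480–492.

[Zhang and Zhao, 2011] Zhang, H. and Zhao, L. (2011). On the inclusion relation of reproducing kernel Hilbert spaces. arXiv:1106.4075.

## A Proof of theorem 1

### A.1 Spectrum of a convex distance

Let $\mathcal N$ be the standard normal law. We first show that, for all the pairs in the theorem,

$$\rho_0*\mathcal N\le C_0\,\rho\tag{11}$$

with an absolute constant $C_0$. If $K_0$ is rotalink and $K$ is $\chi^2$, this only says that $e^{-s^2/2}\cosh\pi s$ is bounded. Suppose now that $D_{\rho_0}$ is convex and that $\rho$ is the spectrum of $L_1$.

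The function $q_0(u)=\sqrt u\,\hat\rho_0(\log u)=(u+1-\delta(u,1))/2$ is continuous and concave on $[0,\infty)$, and $|q_0(u)|\le\sqrt u$. Its right derivative therefore decreases to $0$ at infinity. It can be written $\lambda((u,\infty))$ for a positive measure $\lambda$ on $(0,\infty)$, and integration gives

$$q_0(u)=\int\min(u,v)\,d\lambda(v).$$

Substituting $u=e^t$ and $v=e^a$, we obtain a positive measure $\mu$ such that

$$\hat\rho_0(t)=\int e^{-|t-a|/2}d\mu(a),\qquad\int e^{-|a|/2}d\mu(a)=\hat\rho_0(0)=1.$$

Let $\varphi_a(t)=e^{-|t-a|/2-t^2/2}$, so that $\varphi_a(t)\le e^{-|a|/2}e^{|t|/2-t^2/2}$. The second derivative of $\varphi_a$ is the sum of the function $[(t+\frac12\mathrm{sgn}(t-a))^2-1]\varphi_a(t)$ and of a mass $-\varphi_a(a)$ at $a$. Both $\varphi_a$ and $\varphi_a''$ are thus measures of total variation at most $Ce^{-|a|/2}$, with $C$ absolute. Hence

$$|\hat\varphi_a(s)|\le\frac{2Ce^{-|a|/2}}{1+s^2}.$$

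By Fourier inversion, the density of $\rho_0*\mathcal N$ at $s$ is $\frac1{2\pi}\int\hat\varphi_a(-s)\,d\mu(a)$. This is at most $C/(\pi(1+s^2))$, which proves (11).

### A.2 Lower bound

Let $R=2\log(3\cdot5^{n_0}/\gamma)$. By (6), $R\le3\ell$ for small $\gamma$. For $1\le n\le n_0$, let $G$ be a standard normal vector of $\mathbb R^n$, and define

$$\Lambda=\{t\in\mathbb R^n:\|t\|_1\le R\},\qquad W(t)=\Pr(t+G\in\Lambda).$$

We have $Ee^{|G_l|/2}\le2e^{1/8}$ and $e^{|t_l|/2}\le2\cosh(t_l/2)$. Markov's inequality then gives

$$0\le1-W(t)\le e^{-R/2}\,5^n\,\Omega(t)\le\frac\gamma3\,\Omega(t).\tag{12}$$

By Fourier inversion, $W(t)=\int g_W(s)e^{\mathrm is\cdot t}d\mathcal N^{\otimes n}(s)$ with $g_W=(2\pi)^{-n/2}\,\hat1_\Lambda$. The normal density is at most $1$, so Plancherel's formula gives

$$\|W\|^2_{H_{\mathcal N}}\le\mathrm{vol}\,\Lambda=\frac{(2R)^n}{n!}.$$

Let $h$, with coefficient function $g$, be in the unit ball of $H^n_{\rho_0}$, and take $\tilde h=Wh$. Let $s$ and $s'$ be independent, with laws $\rho_0^{\otimes n}$ and $\mathcal N^{\otimes n}$. Then $\tilde h$ belongs to $H^n_{\rho_0*\mathcal N}$, its coefficient function being the conditional expectation of $g(s)g_W(s')$ given $s+s'$. Its norm in this space is therefore at most $\|W\|_{H_{\mathcal N}}$. This is the product rule of [Aronszajn, 1950].

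By (4), (11) and (12), the pair

$$A_n=\left(\frac{(2C_0R)^n}{n!}\right)^{1/2},\qquad\epsilon_n=\frac\gamma3$$

is admissible in degree $n$. This also holds for $n=0$.

We apply lemma 1. Let $C_1=6C_0\tau_0/\tau$. For small $\gamma$ we have $n_0\le C_1\ell$, and so

$$M^2\le e^\tau\max_{n\le n_0}\frac{(C_1\ell)^n}{n!}\le e^\tau\left(\frac{eC_1\ell}{n_0}\right)^{n_0}.$$

By (6),

$$\log(2M)\le\frac{n_0}2\big(\log\log\ell+O(1)\big)=(1+o(1))\,\ell\,\eta(\gamma).$$

This is the required bound, and it depends on $K_0$ only through $\tau_0$.

### A.3 Upper bound

Let $K_0$ be the rotalink kernel. The spectra of $\chi^2$ and $L_1$ have densities at most $1$, and we use nothing else about $\rho$. For a large integer $n$, set

$$T=\frac{\log n}{\log\log n},\qquad\theta=\frac18e^{-T/2},\qquad\nu=\frac\theta T\,1_{[0,T]}.$$

Then $\nu$ is a nonnegative profile and $E\sqrt U=\theta$. By Plancherel's formula,

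$$\beta:=\|\hat\nu\|_\rho^2\le2\pi\theta^2/T.$$

We use $n$ groups of $m$ bins, and $Q$ further bins. Draw independent uniform bits $z_1,\dots,z_n\in\{0,1\}$, and let $y=(-1)^{z_1+\dots+z_n}$. Group $l$ receives $z_l/n$ times an independent $\nu$-block, conditioned on

$$\frac1m\sum_jU_j\le\frac12,\qquad\frac1m\sum_j\sqrt{U_j}\ge\frac{3\theta}4.$$

The probability of this event tends to $1$ as $m\to\infty$. The remaining mass goes to one of the $Q$ further bins, chosen uniformly.

*The margin for $K_0$.* Let $u_l=m^{-1/2}\sum\sqrt{x_j}$, the sum being over group $l$, and let

$$f=\prod_{l=1}^n\Big(1-\frac{2\sqrt n}\theta\,u_l\Big).$$

The factor of index $l$ equals $1$ if $z_l=0$, and is at most $-1/2$ if $z_l=1$. Thus $yf\ge2^{-n}$.

The $u_l$ are the coordinates of $\sqrt{\mathbf x}$ along $n$ orthonormal vectors, and $K_0=e^{-\tau_0}\exp(\tau_0\sqrt{\mathbf x}\cdot\sqrt{\mathbf x'})$. Complete these vectors to an orthonormal basis and expand the exponential. We get a feature map which has among its coordinates the functions $e^{-\tau_0/2}\prod_{l\in J}(\sqrt{\tau_0}\,u_l)$, for $J\subset\{1,\dots,n\}$. Consequently

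$$\|f\|^2_{K_0}\le e^{\tau_0}\Big(1+\frac{4n}{\tau_0\theta^2}\Big)^n.$$

The $K_0$-margin is therefore at least

$$\gamma_n=(c_1\theta^2/n)^{n/2},\qquad c_1=e^{-\tau_0}/(4+16/\tau_0).$$

*The margin for $K$.* Let $m,Q\to\infty$. By (8) and homogeneity, the value of $k_\rho$ on two independent examples with bits $z,z'$ tends to $\frac\beta n\sum_lz_lz'_l$ in probability. The right hand side of (2) then tends to

$$e^{-\tau}\prod_{l=1}^nE\Big[(-1)^{z_l+z'_l}e^{\tau\beta z_lz'_l/n}\Big]=e^{-\tau}\Big(\frac{e^{\tau\beta/n}-1}4\Big)^n.$$

For large $n$ this is at most $(\tau\beta/n)^n$. Hence

$$\Gamma(\gamma_n)\le\gamma_n\,(C_2/T)^{n/2},\qquad C_2=2\pi\tau/c_1.$$

Given a small $\gamma$, choose $n$ such that $\gamma_{n+1}<\gamma\le\gamma_n$. Since $\log(1/\gamma_n)=\frac n2(\log n+T+\log(64/c_1))$, we have

$$\log(\gamma_n/\gamma)=O(\log n),\qquad n\sim2\ell/\log\ell,\qquad\log T\sim\log\log\ell.$$

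As $\Gamma$ is nondecreasing, $\Gamma(\gamma)\le\gamma\exp(-(1+o(1))\,\ell\,\eta(\gamma))$. This proves the theorem. ∎

## B Proof of theorem 2

Here $\rho_0$ is the spectrum of $L_1$.

### B.1 Upper bound and hidden distributions

We use an oscillating profile. That smooth kernels see oscillating perturbations poorly is a familiar idea, see [Sriperumbudur et al., 2010]. We concentrate the oscillation on a short interval, so that it covers a wide band of frequencies.

Fix a real even Schwartz function $\psi$ such that $0\le\hat\psi\le1$, $\hat\psi=0$ on $[-1,1]$ and $\hat\psi=1$ on $[2,3]$. Let $c_2=1/(8\int|\psi|)$. For $T\ge2$, set

$$\nu(t)=c_2\,T\psi(Tt)\,e^{-t^2}.$$

This is a profile, because $\cosh(t/2)\le e^{t^2}$. If $G$ is normal with mean $0$ and variance $2$, then

$$\hat\nu(s)=c_2\,E\,\hat\psi\big((s+G)/T\big)\in[0,c_2].$$

For $2T\le s\le3T$, we have $\hat\nu(s)\ge c_2\Pr(0\le G\le1)\ge c_2/4$. This interval has $\rho_0$-measure of order $1/T$. Hence, for some $c_3>0$ independent of $T$,

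$$\tfrac14\sqrt{p^0_1}\,\|\hat\nu\|_{\rho_0}\ge c_3/\sqrt T.$$

For $|s|\le T/2$, we have $\hat\nu(s)\le c_2\Pr(|G|\ge T/2)\le2c_2e^{-T^2/16}$. Since $\rho$ has an exponential moment, there is $c_4>0$ such that, for large $T$,

$$\|\hat\nu\|_\rho\le2c_2e^{-T^2/16}+c_2\,\rho(|s|>T/2)^{1/2}\le e^{-c_4T}.$$

Take $T=c_3^2/\gamma^2$. Lemma 2 gives $\Gamma(\gamma)\le\sqrt\tau\,e^{-c_4T/2}$. It also gives a distribution of $K_0$-margin at least $\gamma$ which is $N$-hidden with $N=\lfloor(c_\rho e^{c_4T})^{1/4}\rfloor$. The first two claims follow.

### B.2 Lower bound for $\chi^2$

Let $\rho$ be the spectrum of $\chi^2$, so that $d\rho_0/d\rho\le e^{\pi|s|}$. Given $h$ in the unit ball of $H^n_{\rho_0}$, let $\tilde h$ be obtained by keeping only the frequencies with $\|s\|_1\le T$. The argument used for (4) and the Cauchy-Schwarz inequality give

$$\|\tilde h\|_{H_\rho}\le e^{\pi T/2},\qquad|h-\tilde h|^2\le\rho_0^{\otimes n}(\|s\|_1>T).$$

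Under $\rho_0$, the density of $|s|$ is at most $1/(\pi s^2)$. Thus $\int\min(s^2,T^2)\,d\rho_0\le T$. If $\|s\|_1>T$, then $\sum_l\min(|s_l|,T)\ge T$. The second moment of this sum is at most $n^2T$, so Markov's inequality gives

$$\rho_0^{\otimes n}(\|s\|_1>T)\le n^2/T.$$

The pair $(e^{\pi T/2},n/\sqrt T)$ is therefore admissible in degree $n$. Since $\sum_np^0_nn^2=\tau_0+\tau_0^2$, lemma 1 applies with $T=8(\tau_0+\tau_0^2)/\gamma^2$. By (6),

$$\log M\le\pi T/2+O(n_0)=O(1/\gamma^2).$$

This proves the last claim. ∎

## C Proof of theorem 3

### C.1 Condition (3) is sufficient

By lemma 1, it is enough to show that, for all $n\ge1$ and $\epsilon>0$, some pair $(A,\epsilon)$ is admissible in degree $n$. The argument follows the classical proof of the Müntz-Szász theorem [Rudin, 1987, section 15.26].

Let $X$ be the Banach space of continuous functions $h$ on $\mathbb R^n$ such that $h/\Omega$ tends to $0$ at infinity, with the norm $\sup|h|/\Omega$. Every continuous linear form on $X$ is $h\mapsto\int h\,d\nu$ for a complex measure $\nu$ such that $\int\Omega\,d|\nu|<\infty$.

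Suppose that such a form vanishes on $H^n_\rho$. Then $\int g\hat\nu\,d\rho^{\otimes n}=0$ for every $g\in L^2(\rho^{\otimes n})$. Since $\hat\nu$ is continuous, it vanishes on $Z^n$. We claim that it vanishes on $Z_0^n$. This is clear if $Z_0\subset Z$.

Otherwise the sum in (3) diverges. In each variable, $\hat\nu$ extends to a bounded holomorphic function on the strip $|\mathrm{Im}\,z|<1/2$. The map $z\mapsto\tanh(\pi z/2)$ sends this strip conformally onto the unit disc, and for real $s$,

$$1-|\tanh(\pi s/2)|=\frac2{1+e^{\pi|s|}}\ge e^{-\pi|s|}.$$

By Blaschke's theorem, the zeros $w$ of a nonzero bounded holomorphic function on the disc satisfy $\sum(1-|w|)<\infty$ [Rudin, 1987, section 15.23]. A bounded holomorphic function on the strip which vanishes on $Z$ is therefore zero. Applying this to one variable after another gives $\hat\nu=0$ on $\mathbb R^n$, which proves the claim.

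The linear form thus vanishes on $H^n_{\rho_0}$. By the Hahn-Banach theorem, $H^n_{\rho_0}$ lies in the closure of $H^n_\rho$ in $X$.

The unit ball of $H^n_{\rho_0}$ is uniformly bounded and equicontinuous, and $\Omega$ tends to infinity. This ball is therefore relatively compact in $X$. Choose a finite $\epsilon/2$-net in it, and approximate each point of the net within $\epsilon/2$ by an element of $H^n_\rho$. If $A$ is the largest norm of these elements, $(A,\epsilon)$ is admissible.

### C.2 Condition (3) is necessary

Suppose that $\Sigma=\sum_{s\in Z}e^{-\pi|s|}$ is finite and that $Z_0\not\subset Z$. We construct a profile whose Fourier transform vanishes exactly on $Z$.

Consider the Blaschke product

$$B(z)=\prod_{s\in Z}\varepsilon_s\tanh\frac{\pi(z-s)}2,$$

where $\varepsilon_s=-1$ for $s>0$ and $\varepsilon_s=1$ otherwise. On compact subsets of the strip $|\mathrm{Im}\,z|<1$, the factor of index $s$ is $1+O(e^{-\pi|s|})$. Hence $B$ is holomorphic in this strip, and its zeros there are exactly the points of $Z$. It is real on $\mathbb R$. Since $Z$ is symmetric, it is either even or odd.

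For $|\mathrm{Im}\,z|\le1/2$, each factor has modulus at most $1$, and its derivative has modulus at most $\pi/\cosh(\pi(\mathrm{Re}\,z-s))$. On this closed strip we thus have

$$|B(z)|\le1,\qquad|B'(z)|\le2\pi\Sigma\,e^{\pi|\mathrm{Re}\,z|}.\tag{13}$$

Let $F(z)=B(z)e^{-z^2}$ and $\nu_1(t)=\frac1{2\pi}\int F(s)e^{-\mathrm ist}ds$. Moving the line of integration gives

$$e^{\mp t/2}\nu_1(t)=\frac1{2\pi}\int F(s\pm\mathrm i/2)\,e^{-\mathrm ist}ds.$$

By (13), the functions $s\mapsto F(s\pm\mathrm i/2)$ and their derivatives are square integrable. Their Fourier transforms are therefore integrable, by Plancherel's formula and the Cauchy-Schwarz inequality. This shows that $\int\cosh(t/2)|\nu_1(t)|\,dt<\infty$, and Fourier inversion gives $\hat\nu_1=F$ on $\mathbb R$.

Since $F$ is real on $\mathbb R$ and either even or odd, $\nu_1$ is either real or purely imaginary. A suitable nonzero multiple $\nu$ of $\nu_1$ is then a profile.

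The function $\hat\nu$ vanishes on $Z$, so $\|\hat\nu\|_\rho=0$. It is continuous and nonzero at some point of $Z_0$, so $\|\hat\nu\|_{\rho_0}>0$. Let $\gamma_0=\frac14\sqrt{p^0_1}\,\|\hat\nu\|_{\rho_0}$. Lemma 2 gives $\Gamma(\gamma_0)=0$ and, for every $N$, a distribution of $K_0$-margin at least $\gamma_0$ which is $N$-hidden from $D_\rho$. This proves the theorem. ∎
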